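# Dynamic Epistemic Logic of Information Mining Agents Who Know Their Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic SPQ of semi-public queries describes agents who pay for information, alone or in groups. It is completely axiomatised and decidable, but its agents need not know how much money they have. We ask what happens when they do. With two or more agents, validity becomes $\Pi^1_1$-complete, so no recursive axiomatisation exists. With queries, comparing single budgets with 0 and 1 is enough for this. In contrast, formulas without non-zero constants remain axiomatisable and decidable, and so do formulas without common knowledge. For query-free formulas we classify all fragments given by finitely many coefficient patterns, with signs and constants unrestricted: satisfiability is EXPTIME-, EXPSPACE- or $\Sigma^1_1$-complete. Finally, with neither queries nor common knowledge, it is PSPACE-complete for two agents and NEXPTIME-complete for three or more.

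## 1 Introduction

This paper studies agents who buy information and know their own budgets.

Our starting point is the logic SPQ of Dolgorukov, Galimullin and Gladyshev [5]. It combines knowledge, common knowledge, linear inequalities over budgets and costs, and queries whose price is split within a group. Its models allow an agent to be uncertain about her own budget. The authors of [5] remark that this can be excluded straightforwardly, by adding the scheme

$$(b_i=r)\to K_i(b_i=r).\tag{A1}$$

They do not examine the resulting logic. The assumption is usual in economic models, so it is natural to ask whether completeness and decidability survive it.

They do not. In SPQ, an inequality constrains the numbers at a single state. Once an agent knows her budget, each of her epistemic links carries an exact number to another state. There an inequality can pass it to a second agent, who carries it further. We determine how much can be computed in this way. For a fixed number $n\ge2$ of agents, and numbers written in binary, the results are as follows.

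| Queries | Common knowledge | Inequalities | Satisfiability |
|---|---|---|---|
| yes | yes | one budget against 0 or 1 | $\Sigma^1_1$-complete |
| yes | yes | any with constant 0 | decidable |
| yes | no | any | decidable |
| no | yes | $\pm t\ge r$ | EXPTIME-complete |
| no | yes | $\pm t\pm t'\ge r$ | EXPSPACE-complete |
| no | yes | any other coefficient pattern | $\Sigma^1_1$-complete |
| no | no | any, with $n=2$ | PSPACE-complete |
| no | no | any, with $n\ge3$ | NEXPTIME-complete |

The first two rows show that, when costs can be shared, a name for one unit of money separates decidability from high undecidability. The last two rows contrast with ordinary epistemic logic, which is PSPACE-complete for every $n\ge2$ [8]. A third agent makes it possible to store an exponentially large table in the denominator of a single budget.

Section 2 fixes the language and models. Section 3 treats axiomatisability and Section 4 complexity. Sections 5 and 6 discuss earlier work and open problems. One simulation is deferred to the Technical Appendix.

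## 2 Logic of Budget-Aware Agents

### 2.1 Language

We use the language of [5]. Fix $\mathbb{AG}=\{1,\dots,n\}$ with $n\ge2$. The *terms* are the budgets $b_i$ and the costs $c_i(A)$, where $A$ is a propositional formula.

**Definition 2.1 (Language).** Formulas are given by

$$\varphi::=p\mid z_1t_1+\dots+z_mt_m\ge r\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid C_G\varphi\mid[?^A_G]\varphi.$$

Here the $t_k$ are terms, not necessarily distinct, $z_k\in\mathbb Z$, and $G$ is a non-empty group. The number $r\in\mathbb Q$ is the *constant* of the inequality.

The duals $\hat K_i$ and $\langle?^A_G\rangle$ and the other comparison signs are abbreviations. A formula is *constant-free* if all its constants are 0.

### 2.2 Semantics

Write $\mathbb Q_+$ for the non-negative rationals. Write $A\approx B$ if $A$ is equivalent to $B$ or to $\neg B$.

**Definition 2.2 (Model).** A model consists of a non-empty set of states, equivalence relations $\sim_i$, a valuation, and numbers $\mathsf{Bdg}_i(w),\mathsf{Cost}_i(w,A)\in\mathbb Q_+$ such that

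- (C1) $\mathsf{Cost}_i(w,\top)=0$;
- (C2) $\mathsf{Cost}_i(w,A)=\mathsf{Cost}_i(w,B)$ whenever $A\approx B$.

It is *aware* if $w\sim_iv$ implies $\mathsf{Bdg}_i(w)=\mathsf{Bdg}_i(v)$.

Inequalities are evaluated at the current state, and $K_i$ and $C_G$ have their usual meaning. For a query $?^A_G$, the *share* at $w$ is $\min_{j\in G}\mathsf{Cost}_j(w,A)/|G|$. The update does three things:

1. It removes the states where some member of $G$ cannot pay the share.
2. It subtracts the share from the budget of each member.
3. It cuts the members' links between $A$-states and $\neg A$-states.

The formula $[?^A_G]\varphi$ is true at $w$ iff $w$ is removed or satisfies $\varphi$ after the update.

A model is aware iff all instances of (A1) are true throughout it. We write *a-satisfiable* and *a-valid* for satisfiability and validity over aware models. Unqualified, these words refer to all models.

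Awareness is a condition on the initial model, since paying an unknown price can destroy it. Our query-free results do not depend on this convention.

**Example 2.3 (Two laboratories).** It is common knowledge that each of two laboratories thinks the other may be richer:

$$C_{\{1,2\}}\bigl(\hat K_1(b_2>b_1)\wedge\hat K_2(b_1>b_2)\bigr).$$

Two indistinguishable states with budgets $(0,1)$ and $(1,0)$ satisfy this formula. In an aware model it forces an infinite increasing sequence of budgets. So the small model theorem of [5] fails for aware models.

## 3 Axiomatisability

### 3.1 The full language

We first isolate the computations that aware models perform.

A *program* is a finite set of unary predicates over $\mathbb Q_+$, one of them called $\mathsf{start}$. Each predicate has a *body*, built by finite conjunctions and disjunctions from

- *tests*, which compare $x$ with a constant, and
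- *calls* $\exists y\,(R(x,y)\wedge q'(y))$, where $R\subseteq\mathbb Q_+^2$.

A set $S$ of pairs $(q,x)$ is *supported* if, for each $(q,x)\in S$, the body of $q$ is true of $x$ when $q'(y)$ is read as $(q',y)\in S$. Unions of supported sets are supported. We say that $q(x)$ *holds* if $(q,x)$ lies in the largest supported set. The program *succeeds* if $\mathsf{start}(x)$ holds for some $x$.

Fix a letter $p$. A formula is *local* if it is built from inequalities over $b_1,b_2$ by Boolean connectives and queries about $p$ by subgroups of $\{1,2\}$. Its truth depends only on the current values of $b_1,b_2,c_1(p),c_2(p)$. For $\{i,j\}=\{1,2\}$, it *expresses* $R(b_i,b_j)$ if $R$ consists of exactly the pairs of budgets for which some choice of the two costs makes it true.

**Lemma 3.1.** Suppose that for each relation $R$ of a program we are given local formulas expressing $R(b_1,b_2)$ and $R(b_2,b_1)$. Then we can construct in polynomial time a formula $\Phi$ that is a-satisfiable iff the program succeeds.

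*Proof.* Take fresh letters $q_1,q_2$ for each predicate $q$. For $\{i,j\}=\{1,2\}$, obtain $\mathrm{body}_i(q)$ from the body of $q$ as follows. In tests, write $b_i$ for $x$. Replace each call by $\hat K_i(R^i\wedge q'_j)$, where $R^i$ expresses $R(b_i,b_j)$. Put

$$\Phi=\mathsf{start}_1\wedge C_{\{1,2\}}\bigwedge_{q,\ i\in\{1,2\}}\bigl(q_i\to\mathrm{body}_i(q)\bigr).$$

Suppose $\Phi$ is true at a state of an aware model. Collect the pairs $(q,\mathsf{Bdg}_i(w))$ such that $w$ is $\{1,2\}$-reachable from that state and satisfies $q_i$. A witness for $\hat K_i$ has the same value of $b_i$ as $w$, so this set is supported.

Conversely, suppose the program succeeds. Take as states all quadruples of values for $b_1,b_2,c_1(p),c_2(p)$. Costs not determined by (C2), and all other budgets, are 0. Let $\sim_i$ be equality of $i$'s budget, and make $q_i$ true at $w$ iff $q(\mathsf{Bdg}_i(w))$ holds. This model is aware, and every true call has a witnessing state. So $\Phi$ is true wherever $\mathsf{start}_1$ is. ∎

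If the formulas $R^i$ are query-free, all costs in this model can be taken to be 0.

**Lemma 3.2.** Fix a rational $\lambda>1$. Success is $\Sigma^1_1$-hard for programs whose tests use only the constants 0 and 1, and whose relations are

$$y=x+1,\qquad y=\lambda x,\qquad x<y\le x+1\tag{1}$$

and the converses of the first two.

*Proof.* **Machines.** Consider deterministic Turing machines with a two-way infinite tape over $\{0,1\}$, initially all 0. Add an instruction *guess*. It replaces the content of the scanned cell and of all cells to its right by an arbitrary sequence containing a 1. A run is *tame* if every guess replaces an all-zero sequence by a sequence with exactly one 1.

Let $P$ be a $\Sigma^1_1$-complete set. By Kleene's normal form [16], $e\in P$ iff some infinite sequence of natural numbers has all its finite prefixes accepted by a test that is decidable uniformly in $e$.

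The machine $M_e$ keeps a finite sequence in a workspace delimited by markers. The workspace never shrinks, and new work cells are initialised before use. In each phase, $M_e$ goes just past the right marker, guesses, and walks to the first 1. It extends the workspace beyond this 1 and appends the number of 0s crossed to its sequence. It then runs the test and halts if the test fails.

If $e\in P$, then $M_e$ has an infinite tame run. If $M_e$ has any infinite run, then $e\in P$.

**Tapes as numbers.** Fix a power $\beta\ge4$ of $\lambda$. A *tape* is a map $d:\mathbb Z\to\{0,1\}$ whose support is bounded above, where $d_j$ is the symbol $j$ cells to the left of the head. Put $\mathrm{val}(d)=\sum_jd_j\beta^j$. If integers $\varepsilon_l\in[-2,2]$ have their highest non-zero entry at index $j$, then

$$\Bigl|\sum_l\varepsilon_l\beta^l\Bigr|\ge\beta^j\Bigl(1-\frac2{\beta-1}\Bigr)\ge\frac{\beta^j}3.\tag{2}$$

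With intermediate predicates we can compose the available relations. So we may write calls such as $q(x)$, $q(x/\beta)$ and $q(\beta x-1)$, where a call with a negative argument is false. Define

$$\begin{aligned}\mathsf{frac}(x)&:=x\le1\wedge\bigl(\mathsf{frac}(\beta x)\vee\mathsf{frac}(\beta x-1)\bigr),\\ \mathsf{code}(x)&:=\mathsf{frac}(x)\vee\bigl(x\ge1\wedge\mathsf{code}(x/\beta)\bigr).\end{aligned}$$

Unfolding $\mathsf{frac}(x)$ produces digits $d_{-1},d_{-2},\dots$ with $0\le x-\sum_{j=1}^md_{-j}\beta^{-j}\le\beta^{-m}$ for all $m$. Conversely, the rational values of tapes with negative support form a supported set for $\mathsf{frac}$. So $\mathsf{frac}$ holds of exactly these values. The second disjunct of $\mathsf{code}$ can be used only finitely often in a row. Hence $\mathsf{code}(x)$ holds iff the rational $x$ is the value of a tape.

This lets us read the scanned symbol. For rational $x=\mathrm{val}(d)$,

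$$d_0=0\iff\mathsf{code}(x+1),\qquad d_0=1\iff\mathsf{code}(x-1).$$

The implications from left to right are clear. If $d_0=1$, then $x+1$ has an expansion with digit 2 at index 0. If $d_0=0$, then $x-1$ has one with digit $-1$ there. By (2), neither number is the value of a tape.

**The program.** Each control state $s$ becomes a predicate.

| Instruction of $s$ | Body of $s(x)$ |
|---|---|
| on reading $k$, write $a_k$ and enter $s_k$ | $(\mathsf{code}(x+1)\wedge s_0(x+a_0))\vee(\mathsf{code}(x-1)\wedge s_1(x-1+a_1))$ |
| move right and enter $s'$ | $s'(\beta x)$ |
| move left and enter $s'$ | $s'(x/\beta)$ |
| guess and enter $s'$ | $\exists y\,(x<y\le x+1\wedge\mathsf{code}(y)\wedge s'(y))$ |
| halt | $\bot$ |

Let $\mathsf{start}(x):=x=0\wedge s_{\rm init}(x)$.

In an infinite tame run all tapes have finite support, and hence rational values. Each guess adds some $\beta^{-m}\in(0,1]$. So the configurations of the run, together with the required pairs for auxiliary predicates, form a supported set, and the program succeeds.

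Conversely, suppose $s(x)$ holds with $x=\mathrm{val}(d)$. We claim that $(s,d)$ has a successor $(s',d')$ for which $s'(\mathrm{val}(d'))$ holds. Only a guess needs checking. Its body provides $y=\mathrm{val}(d')$ with $0<y-x\le1$. Since $\beta/3>1$, (2) shows that $d$ and $d'$ agree at all indices $j\ge1$. Since $y>x$, the tape $d'$ has a 1 at some index $j\le0$. So this is a legal guess, and success yields an infinite run. ∎

**Theorem 3.3 (Non-axiomatisability).** For $n\ge2$, a-satisfiability is $\Sigma^1_1$-complete. Hence a-validity is $\Pi^1_1$-complete and has no recursive axiomatisation. Hardness holds for each of the following fragments.

(a) Query-free formulas that compare only single budgets and expressions $ub_i-vb_j$ with constants, for any fixed integers $0<u<v$. Here all costs may be required to be 0.

(b) Formulas with queries whose only inequalities compare a single budget with 0 or 1.

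*Proof.* For the upper bound, start from a state satisfying the formula and close under the following operation. For each state collected, each finite sequence $\sigma$ of queries that it survives, and each $K_i\psi$ or $C_G\psi$ false there after $\sigma$, add a finite path witnessing this. The result is a countable aware submodel. By induction on formulas, it preserves truth after every $\sigma$. A countable aware model, together with its truth relations after all $\sigma$, is a set of integers subject to arithmetical conditions. So a-satisfiability is in $\Sigma^1_1$.

For hardness, by Lemmas 3.1 and 3.2 it suffices to obtain the relations (1). Their converses follow by exchanging the agents.

(a) Put $\lambda=v/u$. The fragment expresses $y=\lambda x$, $y=\lambda x+\lambda$ and $\lambda x<y\le\lambda x+\lambda$. Composing the last two with division by $\lambda$ gives the remaining relations.

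(b) Let $J=\langle?^p_{\{1,2\}}\rangle$ and $Q_i=\langle?^p_{\{i\}}\rangle$. A joint query subtracts the same amount from both budgets, and the costs can be chosen to make this amount $b_i$. Therefore

- $J(b_i=0\wedge b_j=1)$ expresses $b_j=b_i+1$;
- $J(b_i=0\wedge0<b_j\le1)$ expresses $b_i<b_j\le b_i+1$.

Finally, $b_j=2b_i$ is expressed by

$$\neg Q_i\top\ \wedge\ JJ(b_i=0)\ \wedge\ Q_jQ_j(b_j=0).$$

The three conjuncts give $c_i(p)>b_i$, then $\min\{c_1(p),c_2(p)\}=b_i$, and then $b_j=2c_j(p)$. Hence $c_j(p)=b_i$ and $b_j=2b_i$. Conversely, if $b_j=2b_i$, take $c_j(p)=b_i$ and $c_i(p)=b_i+1$. ∎

By (a), it does not help to assume also that agents know their costs, or that all prices are public.

### 3.2 Two axiomatisable fragments

In two fragments, exact knowledge of a budget can be replaced by knowledge of finitely many facts about it. The first case rests on symmetry.

Let $\Gamma$ be a group of bijections of $\mathbb Q_+$ that fix 0. It *preserves* an inequality if applying any one $g\in\Gamma$ to the values of all terms leaves the truth value unchanged. A model is *$\Gamma$-aware* if $w\sim_iv$ implies that $\mathsf{Bdg}_i(w)$ and $\mathsf{Bdg}_i(v)$ lie in the same orbit.

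**Lemma 3.4 (Symmetry).** Let $\Gamma$ preserve the inequalities of $\varphi$. Suppose that $\varphi$ is query-free, or that $\Gamma$ is the group of positive rational scalings. Then $\varphi$ is a-satisfiable iff it is satisfiable in a $\Gamma$-aware model.

*Proof.* Aware models are $\Gamma$-aware. Given a $\Gamma$-aware model, take as new states the pairs $(w,g)$ with $g\in\Gamma$. Copy the valuation of $w$ and apply $g$ to all its budgets and costs. Put

$$(w,g)\sim_i(v,h)\iff w\sim_iv\ \text{ and }\ g(\mathsf{Bdg}_i(w))=h(\mathsf{Bdg}_i(v)).$$

This is an aware model. Given $(w,g)$ and $v\sim_iw$, the orbit condition supplies $h$ with $(w,g)\sim_i(v,h)$. So the projection is a bisimulation respecting the inequalities of $\varphi$. This settles the query-free case.

If $g$ is a scaling, then $(w,g)$ survives a query iff $w$ does, and its remaining budgets are the $g$-images of those of $w$. The same links are cut in both models. So the projection keeps its properties after every sequence of queries, and induction on $\varphi$ applies. ∎

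The second case needs notation that we also use in Section 4. Let $\varphi$ be query-free, and let $T$ consist of all budgets and the cost terms of $\varphi$.

- An *assignment* is a map $\nu:T\to\mathbb Q_+$ consistent with (C1) and (C2). It extends to a cost function by giving cost 0 to all remaining $\approx$-classes.
- A *type* is a set $\tau\subseteq\mathsf{Sub}(\varphi)$ that respects the Boolean connectives and contains $\psi$ whenever it contains $K_i\psi$ or $C_G\psi$.
- An assignment *fits* $\tau$ if the inequalities of $\varphi$ that it satisfies are exactly those in $\tau$.
- We write $\tau\equiv_i\tau'$ if the types contain the same formulas $K_i\psi$, and the same formulas $C_G\psi$ with $i\in G$.
- A *demand* of $\tau$ is a formula $K_i\psi$ or $C_G\psi$ in $\mathsf{Sub}(\varphi)\setminus\tau$.

The relation $\approx$ is decidable in polynomial space. Systems of weak and strict linear inequalities are solvable in polynomial time [17].

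Now suppose that $\varphi$ has no common knowledge and has modal depth $d$. Put $X_0(i,\tau)=\mathbb Q_+$. For a demand $K_i\psi$ of $\tau$, put

$$Y_{h+1}(i,\tau,\psi)=\bigl\{\nu(b_i):\ \tau'\equiv_i\tau,\ \psi\notin\tau',\ \nu\text{ fits }\tau',\ \nu(b_j)\in X_h(j,\tau')\text{ for all }j\ne i\bigr\}.$$

Let $X_{h+1}(i,\tau)$ be the intersection of these sets over all such demands, or $\mathbb Q_+$ if there are none. By Fourier–Motzkin elimination, each of these sets is a computable finite union of intervals with rational endpoints. Let $E$ collect the endpoints for $h\le d$. Let $\alpha_\varphi$ be the conjunction, over all agents $i$ and all $r\in E$, of

$$(b_i\ge r)\to K_i(b_i\ge r),\qquad(b_i\le r)\to K_i(b_i\le r).\tag{A1$^+$}$$

**Lemma 3.5.** For $\varphi$ without queries and common knowledge, the following are equivalent.

1. $\varphi$ is a-satisfiable.
2. $\varphi$ is satisfiable in a model where $\alpha_\varphi$ is true everywhere.
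3. Some $\nu$ fits a type $\tau\ni\varphi$ and has $\nu(b_i)\in X_d(i,\tau)$ for all $i$.

*Proof.* (1)⇒(2) is immediate.

(2)⇒(3). Let $\tau_w$ be the type of the state $w$. We show $\mathsf{Bdg}_i(w)\in X_h(i,\tau_w)$ for all $w$ and $i$, by induction on $h\le d$. A demand $K_i\psi$ of $\tau_w$ has a witness $v\sim_iw$. By the induction hypothesis, $\mathsf{Bdg}_i(v)\in Y_{h+1}(i,\tau_w,\psi)$. The number $\mathsf{Bdg}_i(w)$ compares with each member of $E$ in the same way as $\mathsf{Bdg}_i(v)$, so it lies in this set too.

(3)⇒(1). Build a tree with root $(\tau,\nu)$. Consider a node at level $l<d$ and an agent $i$ such that the node is not itself an $i$-child. Give the node one $i$-child for each of its demands $K_i\psi$, as supplied by $Y_{d-l}$, with the same value of $b_i$. Let each such node form a $\sim_i$-class with its $i$-children, and let all other classes be singletons. Read the valuation from the types. This model is aware.

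At level $l$, a subformula of depth at most $d-l$ is true iff it belongs to the type. For the induction step for $K_i\psi$, note that the class of the node lies in levels at most $l+1$ and that its types are $\equiv_i$-equivalent. The class contains a type omitting $\psi$ exactly when $K_i\psi$ is a demand. ∎

**Theorem 3.6 (Completeness for fragments).**

(a) A constant-free formula $\varphi$ is a-valid iff $C_{\mathbb{AG}}\bigwedge_i\bigl(b_i=0\to K_i(b_i=0)\bigr)\to\varphi$ is valid.

(b) From a formula $\varphi$ without common knowledge one can compute a finite conjunction $\alpha$ of instances of (A1$^+$) such that $\varphi$ is a-valid iff $C_{\mathbb{AG}}\alpha\to\varphi$ is valid.

*Proof.* Both antecedents are a-valid, which gives the implications from right to left. For the converse, take a state refuting the implication and restrict the model to its connected component.

(a) Scalings preserve constant-free inequalities, and their orbits are $\{0\}$ and the positive rationals. Apply Lemma 3.4 to $\neg\varphi$.

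(b) Eliminate queries from $\varphi$, innermost first, by the reduction axioms of [5]. For an inequality, distinguish cases according to which member of the group has the lowest cost. Apply Lemma 3.5 to the negation of the resulting formula. ∎

Validity in SPQ is completely axiomatised and decidable [5]. So both fragments are decidable. Their a-valid formulas follow from the theorems of SPQ and the displayed axioms by modus ponens and necessitation for $C_{\mathbb{AG}}$.

In (b), the scheme (A1) would not suffice. Given finitely many of its instances, take two indistinguishable states with values of $b_1$ on either side of 1, avoiding the constants of those instances. Let all other budgets be 0. The instances are true everywhere, but $b_1\ge1\to K_1(b_1\ge1)$ fails.

## 4 Complexity Profile

All formulas in this section are query-free.

### 4.1 With common knowledge

A *pattern* is a non-empty tuple of positive integers with greatest common divisor 1. For a finite non-empty set $F$ of patterns, let $\mathcal L(F)$ consist of the query-free formulas whose inequalities have the form

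$$\pm z_1t_1\pm\dots\pm z_mt_m\ge r,\qquad(z_1,\dots,z_m)\in F,\quad r\in\mathbb Q.$$

The upper bounds use a game determined by $\varphi$ and a group $\Gamma$. A *position* is a triple $(\tau,\mu,\nu)$. Here $\nu$ fits $\tau$, and $\mu$ assigns an agent to each demand of $\tau$: agent $i$ to $K_i\psi$, and some member of $G$ to $C_G\psi$. Two positions are *$i$-linked* if their types are $\equiv_i$-equivalent and their values of $b_i$ lie in the same orbit.

In each round Refuter picks a demand $\delta$. Prover moves to a $\mu(\delta)$-linked position, whose type must omit $\psi$ if $\delta=K_i\psi$. A player who cannot move loses. Refuter wins an infinite play iff, from some round on, he always picks the same demand $C_G\psi$ and all types contain $\psi$. Once the last demand is remembered, this is a Büchi game for Prover.

**Lemma 4.1.** The formula $\varphi$ is satisfiable in a $\Gamma$-aware model iff Prover wins from some position whose type contains $\varphi$.

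*Proof.* Given a model, Prover follows its states. For each state and each demand $C_G\psi$, she fixes a shortest non-empty $G$-path to a state refuting $\psi$. She assigns the demand to the agent of the first edge, and moves along that edge when asked. Each such move reaches $\neg\psi$ or shortens the distance, so she wins.

Conversely, take her winning positions as states, with the $i$-links as relations. Read the valuation from $\tau$ and the numbers from $\nu$. This model is $\Gamma$-aware. The winning condition ignores finite prefixes, so a winning strategy never leaves the model.

Truth agrees with membership in the type, by induction on subformulas. A formula $K_i\psi$ or $C_G\psi$ in a type propagates along the relevant links and implies $\psi$. A demand $K_i\psi$ is witnessed by Prover's reply. A demand $C_G\psi$ remains a demand along $G$-links, so Refuter can keep repeating it. Prover's strategy then reaches a type omitting $\psi$. ∎

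**Theorem 4.2 (Trichotomy).** For $n\ge2$, a-satisfiability for $\mathcal L(F)$ is

1. EXPTIME-complete if $F=\{(1)\}$;
2. EXPSPACE-complete if $(1,1)\in F\subseteq\{(1),(1,1)\}$;
3. $\Sigma^1_1$-complete otherwise.

*Proof.* Every $\mathcal L(F)$ can compare a term with a constant, by repeating the term.

(1) Hardness is inherited from epistemic logic with common knowledge [8]. Let $\Gamma$ consist of the increasing bijections of $\mathbb Q_+$ that fix $|r|$ for each constant $r$ of $\varphi$. Its orbits are 0, these points, and the remaining open intervals. A position matters only through $\tau$, $\mu$ and the orbits of the values of $\nu$. This leaves a Büchi game of exponential size, which can be built and solved in exponential time. Apply Lemmas 3.4 and 4.1.

(2) The Technical Appendix reduces the game to a one-counter Büchi game with exponentially many control states, unit updates and zero tests. Serre [18] proved that such games can be solved in space polynomial in their description. This gives the upper bound.

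For hardness we use *existential countdown games*. Such a game has states owned by Eve or Adam, and rules $q\xrightarrow{z}q'$ that subtract a positive integer $z$, written in binary, from a non-negative counter. Eve wins exactly the plays that reach $q_{\rm win}$ with counter 0. It is EXPSPACE-complete to decide whether she wins from a given state for some initial value in $\mathbb N$ [10, Theorem 1].

Turn each state $q$ into a predicate, with the given state as $\mathsf{start}$. For Eve's states and Adam's states respectively, the bodies are

$$\bigvee_{q\xrightarrow{z}q'}q'(x-z),\qquad\qquad\bigvee_{q\xrightarrow{z}q'}(x\ge z)\ \wedge\bigwedge_{q\xrightarrow{z}q'}\bigl(x<z\vee q'(x-z)\bigr).$$

Add the disjunct $x=0$ to the body of $q_{\rm win}$. Induction on $\lfloor x\rfloor$ shows that $q(x)$ holds iff $x\in\mathbb N$ and Eve wins from $(q,x)$. Apply Lemma 3.1.

(3) Take a pattern in $F$ other than $(1)$ and $(1,1)$. Let $u$ be its least entry and $v$ the sum of the others. Then $0<u<v$, and Theorem 3.3(a) applies. ∎

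### 4.2 Without common knowledge

With two agents, each endpoint of a set $X_{h+1}$ depends on at most one endpoint from level $h$. This keeps the numbers short.

**Theorem 4.3.** For $n=2$, a-satisfiability of formulas without queries and common knowledge is PSPACE-complete.

*Proof.* Hardness is inherited from two-agent epistemic logic [8].

Clear denominators in $\varphi$, and let $M\ge1$ bound the absolute values of its integers. Put $m=|T|$, $L=m!\,M^m$ and $H=2L$. Let $E_h$ be the set of non-negative fractions with numerator and denominator at most $H^h$. An *$h$-region* is a point of $E_h$ or a maximal interval of $\mathbb Q_+\setminus E_h$.

We claim that $X_h(i,\tau)$ is a union of $h$-regions. This is clear for $h=0$. Let $j$ be the other agent. By induction, $Y_{h+1}(i,\tau,\psi)$ is a union of intervals

$$\{\nu(b_i):\nu\text{ fits }\tau',\ \nu(b_j)\in I\},$$

where $I$ is an $h$-region. A finite endpoint of such a non-empty interval is an optimal value of the linear program obtained by making all inequalities weak. The variables are non-negative, so the optimum is attained at a vertex.

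A vertex is determined by $m$ linearly independent tight constraints. The two bounds coming from $I$ are parallel, so at most one of them is used, say $b_j=e$ with $e\in E_h$. By Cramer's rule the endpoint equals $(ae+c)/\Delta$, for integers $a,c,\Delta$ of absolute value at most $L$. It therefore lies in $E_{h+1}$, which proves the claim.

We now decide $x\in X_{h+1}(i,\tau)$ recursively. For each demand $K_i\psi$, search through the types $\tau'\equiv_i\tau$ omitting $\psi$ and through the $h$-regions $I$. Check by linear programming that some $\nu$ fits $\tau'$ with $\nu(b_i)=x$ and $\nu(b_j)\in I$. Check $I\subseteq X_h(j,\tau')$ by a recursive call on one point of $I$, namely its midpoint, or its left end plus 1 if $I$ is unbounded.

All numbers have polynomial length and the recursion has depth $d$. Condition 3 of Lemma 3.5 is checked in the same way, by searching through types and pairs of $d$-regions. ∎

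With three agents, one budget can be the sum of two others, and the length of a denominator can double at each level.

**Theorem 4.4.** For $n\ge3$, a-satisfiability of formulas without queries and common knowledge is NEXPTIME-complete.

*Proof.* The tree in Lemma 3.5 has at most $(|\varphi|+1)^d$ nodes. Guess it together with its types, check the conditions on the types, and solve one exponentially large linear system for the numbers. This gives the upper bound.

For hardness we use the following NEXPTIME-complete problem [3]. We are given a Boolean formula $B(v,u_1,u_2,u_3,t_1,t_2,t_3)$. Here $v$ is a string of variables, each $u_l$ is a string of $s$ variables, and each $t_l$ is a single variable. Is there $f:\{0,1\}^s\to\{0,1\}$ such that $B(v,u_1,u_2,u_3,f(u_1),f(u_2),f(u_3))$ is true for all $v,u_1,u_2,u_3$?

**A table in one number.** By Ingham's theorem [9], there is a constant $k_0$ such that each interval $I_k=\bigl((k_0+k)^3,(k_0+k+1)^3\bigr)$, for $k\in\mathbb N$, contains a prime. Identify $\{0,1\}^s$ with $\{0,\dots,2^s-1\}$. For $x\in\mathbb Q_+$, let $f_x(k)=1$ iff the reduced denominator of $x$ has a prime factor in $I_k$.

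We define predicates with one rational argument and several Boolean parameters. In $S_h$, the string $k$ has length $s-h$.

- $S_0(x;k,u,t)$ holds iff $\pi x=a$ for some prime $\pi\in I_k$ and some bit $a$, with $a=t$ if $k=u$.
- $S_{h+1}(x;k,u,t)$ holds iff $x=y+y'$ for some $y,y'$ with $S_h(y;k0,u,t)$ and $S_h(y';k1,u,t)$.

Write $\mathsf{Look}(x;u,t)$ for $S_s$ with $k$ empty. It says that $x=\sum_ka_k/\pi_k$ for some primes $\pi_k\in I_k$ and bits $a_k$ with $a_u=t$. The primes are distinct, so the reduced denominator of this sum is $\prod_{a_k=1}\pi_k$. Hence

$$\mathsf{Look}(x;u,t)\ \text{ implies }\ t=f_x(u).\tag{3}$$

Conversely, given $f$, choose primes $\pi_k\in I_k$ and put $x=\sum_kf(k)/\pi_k$. Then $\mathsf{Look}(x;u,f(u))$ holds for every $u$. Define further:

- $\mathsf{Pair}(x;u,t,u',t')$ holds iff $\mathsf{Look}(x;u,t)$ and $\mathsf{Look}(x;u',t')$.
- $U_0(x;vu_1u_2u_3)$ holds iff some $t_1,t_2,t_3$ satisfy $B$, $\mathsf{Look}(x;u_1,t_1)$ and $\mathsf{Pair}(x;u_2,t_2,u_3,t_3)$.
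- $U_{h+1}(x;\sigma)$ holds iff $U_h(x;\sigma0)$ and $U_h(x;\sigma1)$.

Let $\mathsf{top}=U_{|v|+3s}$, whose parameter is empty. By (3) and the converse just given, the instance is positive iff $\mathsf{top}(x)$ holds for some $x$.

**The formula.** Let $\xi$ denote a rational together with its parameters, padded to a common length. Every definition above has the form

$$q(\xi)\iff\exists\xi',\xi'',\eta\ \bigl(\theta_q(\xi,\xi',\xi'',\eta)\wedge q'(\xi')\wedge q''(\xi'')\bigr),$$

with the last two conjuncts absent for $S_0$. Here $\eta$ lists auxiliary bits and non-negative rationals, and $\theta_q$ is a polynomial-size Boolean combination of bits and linear inequalities.

Only $S_0$ needs comment. Primality is in NP [15], so it can be expressed with auxiliary bits. If $e_1\dots e_m$ are the binary digits of $\pi$, then $\pi x=a$ is expressed by $y_0=0$, $y_l=2y_{l-1}+e_lx$ and $y_m=a$, with a case distinction on each bit.

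For $i\in\{1,2,3\}$, let $\xi_i$ consist of $b_i$ and a string of fresh letters. Represent the bits of $\eta$ by letters, and its rationals by costs $c_1(p_l)$ of distinct letters $p_l$. Take a further letter $q_i$ for each predicate $q$. With agents counted modulo 3, let $\Psi$ be the conjunction of all formulas

$$q_i\to\hat K_i\bigl(\theta_q(\xi_i,\xi_{i+1},\xi_{i+2},\eta)\wedge q'_{i+1}\wedge q''_{i+2}\bigr)$$

and of $K_ie\vee K_i\neg e$ for each letter $e$ of $\xi_i$. The *height* of a predicate is the length of the longest chain of calls from it. Let $D$ be the height of $\mathsf{top}$, and put

$$\Phi=\mathsf{top}_1\wedge(K_1K_2K_3)^D\Psi.$$

This formula has polynomial size.

Suppose $\Phi$ is true at $w_0$ in an aware model. By reflexivity, $\Psi$ is true within $D$ steps of $w_0$ along the relations of the three agents. At these states, passing to a witness for $\hat K_i$ leaves $\xi_i$ unchanged. By induction on the height $h$ of $q$, if $q_i$ is true within $D-h$ steps of $w_0$, then $q$ holds of the value of $\xi_i$ there. So $\mathsf{top}(\mathsf{Bdg}_1(w_0))$ holds.

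Conversely, take as states all valuations of $\xi_1,\xi_2,\xi_3,\eta$. Let $\sim_i$ be agreement on $\xi_i$, and make $q_i$ true iff $q(\xi_i)$ holds. Any further agents get budget 0 and the universal relation. This model is aware and satisfies $\Psi$ everywhere. If $\mathsf{top}(x)$ holds, then $\Phi$ is true wherever $b_1=x$. ∎

## 5 Related Work

SPQ was introduced in [5], following a version for individual agents [6]. Its inequalities come from the logic of knowledge and probability [7]. There each inequality concerns the probabilities of one agent, so it cannot pass a number from one agent to another.

The closest epistemic systems are logics of knowing a value. Wang [19] proves completeness and decidability for such a logic with equality and successor. Baltag and Smets [4] do so for ordered data with uninterpreted functions. Neither system has common knowledge or interpreted addition. Awareness can be stated with a knowing-value operator under common knowledge. Hence Theorem 3.3 rules out a recursive axiomatisation for any extension with common knowledge and linear arithmetic over $\mathbb Q_+$.

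Similar phenomena occur in description logics with concrete domains. Baader and Rydval [2] prove undecidability with general concept inclusions over the rationals with successor alone. Lutz [13] shows that several modest extensions raise complexity from PSPACE to NEXPTIME. Those logics can relate several numbers across one edge. An epistemic link here transmits only one, and this changes the boundary: successor remains decidable, while every pattern beyond $(1)$ and $(1,1)$ gives $\Sigma^1_1$-completeness.

Several of our tools are borrowed. Storing a tape in the digits of numbers is classical and usually takes two coordinates [11]. In Lemma 3.2, a side call to $\mathsf{code}$ lets one coordinate suffice. Lemma 3.4 and the appendix are in the spirit of clock regions [1] and $\omega$-admissible domains [14]. Lemma 4.1 adapts focus games [12], and the tree in Lemma 3.5 is the usual unravelling for S5. The EXPSPACE bounds rest on [10] and [18].

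## 6 Discussion and Future Work

The decidability of SPQ depends on admitting agents who do not know their own budgets. If they do know them, decidability can be recovered by giving up common knowledge, or non-zero constants, or queries together with all patterns beyond $\pm t\pm t'$.

Our positive results concern knowledge of budgets only. If agents also know their costs, a link transmits several numbers, and the decidable cases need a separate classification. The trichotomy allows arbitrary signs, so it does not cover the language that only compares joint budgets of coalitions with constants. Finally, one could change the update so that agents see their remaining budgets after paying. Theorem 3.3(a) and Section 4 would be unaffected, but our proof of Theorem 3.6 would no longer apply.

## References

[1] R. Alur and D. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.

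[2] F. Baader and J. Rydval. Description logics with concrete domains and general concept inclusions revisited. *IJCAR*, 2020.

[3] L. Babai, L. Fortnow and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1, 1991.

[4] A. Baltag and S. Smets. The logic of data access and data exchanges. arXiv:2606.31858, 2026.

[5] V. Dolgorukov, R. Galimullin and M. Gladyshev. Dynamic epistemic logic of resource bounded information mining agents. *AAMAS*, 2024. arXiv:2401.13369.

[6] V. Dolgorukov and M. Gladyshev. Dynamic epistemic logic for budget-constrained agents. *DaLí*, LNCS 13780, 2023.

[7] R. Fagin and J. Halpern. Reasoning about knowledge and probability. *Journal of the ACM* 41, 1994.

[8] J. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. *Artificial Intelligence* 54, 1992.

[9] A. E. Ingham. On the difference between consecutive primes. *Quarterly Journal of Mathematics* 8, 1937.

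[10] P. Jančar, P. Osička and Z. Sawa. Countdown games, and simulation on (succinct) one-counter nets. arXiv:2008.11753.

[11] P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132, 1994.

[12] M. Lange and C. Stirling. Focus games for satisfiability and completeness of temporal logic. *LICS*, 2001.

[13] C. Lutz. NExpTime-complete description logics with concrete domains. *ACM Transactions on Computational Logic* 5, 2004.

[14] C. Lutz and M. Miličić. A tableau algorithm for description logics with concrete domains and general TBoxes. *Journal of Automated Reasoning* 38, 2007.

[15] V. Pratt. Every prime has a succinct certificate. *SIAM Journal on Computing* 4, 1975.

[16] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[17] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

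[18] O. Serre. Parity games played on transition graphs of one-counter processes. *FoSSaCS*, 2006.

[19] H. Wang. Knowing-value logic with successor arithmetic. arXiv:2606.31891, 2026.

## A Technical Appendix

We complete the upper bound of Theorem 4.2(2). After rescaling by a common denominator, all constants of $\varphi$ are integers of absolute value at most $Z$, where $Z$ has polynomial length.

**Orbits.** Consider the increasing bijections $g$ of $\mathbb Q$ with $g(-x)=-g(x)$ and $g(x+1)=g(x)+1$. Let $\Gamma$ be the group of their restrictions to $\mathbb Q_+$. It preserves $\pm t\ge z$ and $\pm t\pm t'\ge z$ for all integers $z$. By Lemmas 3.4 and 4.1, it suffices to solve the game for $\Gamma$.

These maps fix all half-integers, and every increasing bijection of $[0,\frac12]\cap\mathbb Q$ extends to one of them. So the orbits are the fibres of

$$\rho(x)=\lfloor2x\rfloor+\lceil2x\rceil.$$

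We have $\rho(x+1)=\rho(x)+4$ and $|\rho(x)-4x|<1$. A position matters only through $\tau$, $\mu$ and the vector $\rho\circ\nu\in\mathbb N^T$.

**Shapes.** Put $N=4Z+2$. A *shape* of $k\in\mathbb N^T$ consists of

- a listing $t_1,\dots,t_m$ of $T$ along which $k$ is non-decreasing;
- the residues $k(t_l)\bmod4$;
- the gaps $\min\{N,k(t_l)-k(t_{l-1})\}$, where $t_0$ is a dummy term of value 0.

The gaps equal to $N$ cut the list into *blocks*.

**Lemma A.1.** If $\nu$ fits $\tau$ and $k$ shares a shape with $\rho\circ\nu$, then $k=\rho\circ\nu'$ for some $\nu'$ that fits $\tau$.

*Proof.* Put $\nu'(t)=\nu(t)+\bigl(k(t)-\rho(\nu(t))\bigr)/4$. The shift is an integer, is constant on each block, and is 0 on the block of $t_0$. Hence $\rho\circ\nu'=k$, and in particular $\nu'$ is non-negative. Equal values remain equal and zeros remain zero, so $\nu'$ is an assignment.

Differences within a block are unchanged. Values in different blocks differ by more than $Z$, in the same direction, under both assignments. A single term, or a sum of two terms, is unchanged if its terms lie in the block of $t_0$. Otherwise it exceeds $Z$ under both assignments. So every inequality of $\varphi$ keeps its truth value. ∎

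Call a triple consisting of $\tau$, $\mu$ and a shape *admissible* if it comes from a position. There are exponentially many triples. By Lemma A.1, admissibility can be tested by linear programming, using the least vector of the given shape.

**The one-counter game.** The control state stores an admissible triple, a pointer into its list, the last demand, and the progress of the current step. The counter stores the value of $k$ at the pointer. Initially, Prover loads any number, places the pointer at $b_1$, and announces a triple with the matching residue and with $\varphi\in\tau$. A round proceeds as follows.

1. Refuter chooses a direction, and the pointer walks through the list in that direction.
2. At each step Prover changes the counter by the announced gap. For a gap $N$, she chooses any change of at least $N$ that produces the announced residue.
3. Whenever the pointer is at a budget $b_j$, including at the start, Refuter may stop and pick a demand $\delta$ with $\mu(\delta)=j$. Prover then announces a new admissible triple, and a new round begins. The new type must be a legal reply to $\delta$, and the residue at $b_j$ must be unchanged.
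4. Prover wins an uninterrupted upward walk. She wins an uninterrupted downward walk iff the counter is 0 at $t_0$.

All changes are made by unit steps. Prover loses if she cannot complete a change or never finishes it. Plays with infinitely many rounds are decided as in the original game. This is a one-counter Büchi game with exponentially many control states.

If Prover wins the original game, she wins this one by walking along $\rho\circ\nu$. Conversely, fix a winning strategy for her in the one-counter game. After each announcement, the two uninterrupted walks determine a vector $k$ of the announced shape that agrees with the counter at the pointer. By Lemma A.1, this vector belongs to a position with the announced $\tau$ and $\mu$. She plays that position in the original game.

When Refuter picks $\delta$ there, she simulates the walk to $b_{\mu(\delta)}$. This is a prefix of one of the two walks, so the counter then equals $k(b_{\mu(\delta)})$. Her next position is therefore $\mu(\delta)$-linked to the current one. The two plays have the same types and demands, so she wins the original game. ∎
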